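# On Almost Global Abreast Tracking and Entrainment under Unknown Bounded Leader Steering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unicycle follower is to travel abreast of a unicycle leader. Li, Liu and Halder treated this task locally, on a reduced model, and obtained a periodic response to small periodic steering. We give a different feedback law and analyze it on the full shape dynamics. We assume that the leader's speed is measured, bounded and bounded away from zero, that its steering is bounded, and that the follower may reverse and has no input limits. From almost every configuration outside a prescribed safety distance, the law preserves that distance and makes the formation input-to-state stable with respect to the unknown steering. If the steering is known, the formation is reached exponentially. If the leader's inputs are periodic, the shape converges exponentially to a single periodic orbit, whatever their amplitude. The law needs no knowledge of the steering bound and has one scalar state. Without memory, the same properties hold when the follower starts in the open half-plane to the leader's right. This is sharp: under constant bearing steering, every memoryless $C^1$ speed law that ignores the leader's steering and is defined on a neighborhood of the closed half-plane admits a loss of safety or an unstable periodic response.

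## I. Introduction

Schooling fish respond to their neighbors by changing speed as well as direction [2]. For two vehicles moving side by side, geometry forces such changes, since the outer one covers more ground in every turn. The task becomes harder when the follower cannot measure how fast the leader is turning.

Li, Liu and Halder [1] address this problem by pairing a speed feedback with constant bearing steering [3]. They work on the two-dimensional model obtained once the follower's bearing has converged. There they give local asymptotic stability for known steering, input-to-state stability (ISS) for unknown steering, and a locally attracting periodic orbit for sufficiently small periodic steering [1, Props. 3.1–3.3]. Their ISS statement can only hold locally, and their simulated law can produce collisions in the full model (Remark 1).

Global tracking laws that use the leader's turning rate are classical [4], and a recent design docks exponentially at points abeam of the leader [5]. Designs with limited sensing cover parallel formations [6], semiglobal adaptive formation control [7] and platoons [8]. The closest global result for unknown steering that we know is by Wang and Krstić [9], for capture and evasion. They remove a half-plane restriction on the initial line of sight, but in exchange must know a bound on the opponent's steering. To our knowledge, none of these works shows that the response to large unknown steering is independent of the initial state. For periodic inputs this property is called *entrainment*, and it does not follow even from global exponential stability [10].

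Under the assumptions of Sec. II, we prove three results.

(1) An explicit law gives safety and ISS on the full model, from almost every safe initial shape and for time-varying leader speed. No time-scale separation is used. Convergence is exponential when the steering is known (Prop. 1).

(2) With one state of memory and fixed gains, the same law entrains to periodic steering of any amplitude. Without memory, it does so either on a half-plane, or almost globally up to an explicit amplitude (Prop. 2).

(3) For memoryless $C^1$ speed laws with constant bearing steering, safety and stable entrainment at all amplitudes cannot extend to a neighborhood of the closed half-plane (Prop. 3).

The design borrows backstepping [11], angular barrier functions as in [12], and the shrinking barrier of funnel control [13]. The analysis uses an invariant cone for the linearized flow [14] and the standard passage from contraction to entrainment [15].

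Sec. II sets up the problem and Sec. III contains the design and the proofs. Sec. IV applies them to two leader motions, and Sec. V concludes.

## II. Problem Formulation

### A. Agent Model

Agent 1 leads and agent 2 follows. Agent $i$ has position $\mathbf r_i\in\mathbb R^2$, unit heading $\mathbf x_i$ and left unit normal $\mathbf y_i$, with

$$\dot{\mathbf r}_i=v_i\mathbf x_i,\qquad \dot{\mathbf x}_i=u_i\mathbf y_i,\qquad \dot{\mathbf y}_i=-u_i\mathbf x_i .$$

**Assumption 1.** The leader's inputs are piecewise continuous, with $0<v_\epsilon\le v_1(t)\le k_v$ and $|u_1(t)|\le k_u$.

The follower does not know these bounds. As in the propositions of [1], it has access to $v_1$ and the relative shape, and $v_2,u_2$ may take any real values.

### B. Shape Dynamics

Let $\rho=\|\mathbf r_1-\mathbf r_2\|$, and let $\alpha_i$ be the counterclockwise angle from $\mathbf x_i$ to the direction of the other agent. Then [1], [3]

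$$\dot\rho=-v_1\cos\alpha_1-v_2\cos\alpha_2,\qquad \dot\alpha_i=-u_i+\frac{v_1\sin\alpha_1+v_2\sin\alpha_2}{\rho}.$$

Fix a desired distance $\rho_0$ and a safety distance $\rho_s\in[0,\rho_0)$. Put $\ell=\rho_0-\rho_s$ and

$$r=\frac{\rho-\rho_s}{\ell},\quad R=\frac\rho\ell,\quad \beta=\alpha_1+\frac\pi2,\quad \gamma=\alpha_2-\frac\pi2,\quad \nu=\frac{v_2}{v_1},\quad \kappa_i=\frac{\ell u_i}{v_1}.$$

A prime denotes differentiation with respect to the leader's scaled arclength $s=\ell^{-1}\int_0^tv_1$. Other derivatives are written as subscripts. The shape $z=(r,\beta,\gamma)$ obeys

$$\begin{aligned}r'&=-\sin\beta+\nu\sin\gamma,\\ \beta'&=-\kappa_1+(\nu\cos\gamma-\cos\beta)/R,\\ \gamma'&=-\kappa_2+(\nu\cos\gamma-\cos\beta)/R.\end{aligned}\tag{1}$$

Since $s\ge v_\epsilon t/\ell$, exponential decay in $s$ implies exponential decay in $t$.

### C. Control Problem

The goal is the abreast formation $z^*=(1,0,0)$, and safety means $r>0$. The follower is to the right of the leader's line of motion when $|\beta|<\pi/2$. We work on

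$$\mathcal D=(0,\infty)\times(-\pi,\pi)^2,$$

which contains all safe shapes except a set of measure zero.

The follower uses a bounded, piecewise continuous signal $\hat u_1(t)$ in place of $u_1$. Known steering corresponds to $\hat u_1=u_1$, and unknown steering to $\hat u_1=0$. Write

$$\hat\kappa=\ell\hat u_1/v_1,\qquad d=\kappa_1-\hat\kappa,\qquad \|d\|=\sup_s|d(s)|<\infty .$$

## III. Control Design

Define

$$\sigma(r)=r-1+\ln r,\quad y=\beta-\sigma(r),\quad \psi(y)=y+e^y-1,\quad \Psi(y)=\int_0^y\psi .$$

For $m\in[0,1]$ and $m+\cos\beta>0$, define

$$B=\frac{1-\cos\beta}{m+\cos\beta},\qquad F=B_\beta=\frac{(1+m)\sin\beta}{(m+\cos\beta)^2},\qquad w=F+\psi(y).$$

The barrier $B$ blows up at $|\beta|=\pi$ when $m=1$, and at $|\beta|=\pi/2$ when $m=0$.

Fix any gains $\mu_1\ge2$ and $\mu_2\ge1$. The control law is

$$\begin{aligned}\nu&=\cos\beta+R\,(\hat\kappa-\sigma_r\sin\beta-\mu_1w),\\ \kappa_2&=K\sin\gamma+(\nu\cos\gamma-\cos\beta)/R,\\ m'&=-\tfrac12m(1-m),\end{aligned}\tag{2}$$

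where

$$K=\sqrt{\mu_2^2+H^2},\qquad H=\nu\Big[\sigma_r\psi\,(1+\cos\gamma)+\frac{w\sin\gamma}{R}\Big].$$

The second line of (2) is constant bearing steering with a state-dependent gain. We distinguish three ways of initializing $m$.

- **Mode I:** $m(0)=\sin^2(\beta(0)/2)$, for any $z(0)\in\mathcal D$. Then $m\to0$.
- **Mode II:** $m\equiv1$, for any $z(0)\in\mathcal D$.
- **Mode III:** $m\equiv0$, for $z(0)\in\mathcal D$ with $|\beta(0)|<\pi/2$.

Modes II and III are memoryless. In every mode, $m(0)+\cos\beta(0)>0$. Finally, let

$$\zeta=\tan\frac\gamma2,\quad V=B+\Psi(y)+2|\zeta|,\quad \chi(Q)=3Q(1+Q)^3,\quad V_*=\chi\Big(\frac{\|d\|^2}{\mu_1}\Big).$$

**Proposition 1.** *Let Assumption 1 hold, and let $z(0)\in\mathcal D$, $m(0)\in[0,1]$ and $m(0)+\cos\beta(0)>0$. Then the solution of (1)–(2) exists for all time, its controls are bounded, and $\inf_t\rho(t)>\rho_s$. Moreover, $V(s)\le\max\{V(0),V_*\}$ and*

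$$V(s)\le V(0)\exp\Big(-\frac{s}{6(1+V(0))^3}\Big)+V_* .\tag{3}$$

*In particular, $z\to z^*$ exponentially if $\hat u_1=u_1$.*

*Proof.* In closed loop,

$$\beta'=-\sigma_r\sin\beta-\mu_1w-d-\frac{\nu(1-\cos\gamma)}R,\qquad \zeta'=-K\zeta .$$

Thus $\zeta$ keeps its sign. Using $\sin\gamma=\zeta(1+\cos\gamma)$ and $1-\cos\gamma=\zeta\sin\gamma$, we obtain

$$V'=-\sigma_rF\sin\beta+B_mm'-\mu_1w^2-dw-\zeta H-2K|\zeta|.\tag{4}$$

For the first two terms, note that

$$F\sin\beta=\frac{(1+m)(1+\cos\beta)}{m+\cos\beta}B\ge B,\qquad B_mm'=\frac{m(1-m)}{2(m+\cos\beta)}B\le\tfrac12F\sin\beta .$$

The last inequality uses $1+\cos\beta>1-m$. Since $\sigma_r=1+1/r>1$, these two terms of (4) sum to at most $-B/2$. The next two sum to at most $-\mu_1w^2/2+d^2/(2\mu_1)$. The last two sum to at most $-|\zeta|$, because $K\ge\max\{|H|,1\}$. Hence

$$V'\le-\tfrac12\big(Q-d^2/\mu_1\big),\qquad Q:=B+w^2+2|\zeta| .$$

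We next bound $V$ in terms of $Q$. Since $\psi_y\ge1$, we have $\Psi\le\psi^2/2\le w^2+F^2$. Also,

$$1+B=\frac{1+m}{m+\cos\beta},\qquad F^2=\frac{1+\cos\beta}{1+m}B(1+B)^3 .\tag{5}$$

Therefore $V\le Q+2B(1+B)^3\le\chi(Q)$, and

$$V'\le-\tfrac12\big(\chi^{-1}(V)-\chi^{-1}(V_*)\big).\tag{6}$$

This gives $V\le\max\{V(0),V_*\}$ for as long as the solution exists.

On a set $\{V\le c\}$, (5) gives $m+\cos\beta\ge1/(1+c)$. The quantities $\zeta$, $y$ and $\sigma(r)=\beta-y$ are bounded there, and $\sigma$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. The set is thus a compact subset of the domain of (2). Global existence, boundedness of the controls and $\inf r>0$ follow.

It remains to prove (3) when $V(0)>V_*$. For $0\le Q\le\chi^{-1}(V(0))\le V(0)/3$, the arithmetic–geometric mean inequality gives

$$\chi_Q(Q)=3(1+Q)^2(1+4Q)\le3(1+2Q)^3\le3(1+V(0))^3 .$$

By (6) and the mean value theorem, $V'\le-(V-V_*)/(6(1+V(0))^3)$ while $V>V_*$. This proves (3). Finally, on a sublevel set $V$ dominates a positive multiple of $|z-z^*|^2$, which gives the last claim. ∎

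To read (3) as an ISS estimate for the shape alone, let

$$U(z)=\tan^2(\beta/2)+\Psi(y)+2|\tan(\gamma/2)| .$$

This function vanishes only at $z^*$ and has compact sublevel sets in $\mathcal D$. In Modes I and II we have $U\le V$ and $V(0)\le2U_0$, where $U_0=U(z(0))$. Hence

$$U(z(s))\le2U_0\exp\Big(-\frac{s}{6(1+2U_0)^3}\Big)+\chi\Big(\frac{\|d\|^2}{\mu_1}\Big).$$

This is ISS on all of $\mathcal D$, for inputs of any size. The residual term tends to zero as $\mu_1\to\infty$.

**Remark 1. Why the law is changed.** With unknown steering, the reduced closed loop of [1] is

$$\dot\rho=-v_1\cos\alpha_1,\qquad \dot\alpha_1=-\mu\cos\alpha_1+v_1f(\rho)-u_1,$$

where $\mu>0$, $f=g_\rho$, and $g\to\infty$ at $0$ and at $\infty$. Take a solution of $\dot\rho=-v_1\cos\alpha_1$, $\dot\alpha_1=v_1f(\rho)$. It solves this closed loop for the input $u_1(t)=-\mu\cos\alpha_1(t)$, and it conserves $V_1=1+\sin\alpha_1+g(\rho)$. Inputs bounded by $\mu$ can therefore keep $\rho$ arbitrarily large forever, which excludes global ISS.

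Next take $f=\mu_\rho(1-\rho_0^2/\rho^2)$, as in the simulations of [1]. The full model then gives $\rho\dot\rho=v_1\mu_\rho\rho_0^2\cos\alpha_2+O(\rho)$ as $\rho\to0$, while $\alpha_2$ evolves independently of $\rho$. If $\cos\alpha_2(0)<0$ and $\rho(0)$ is small enough, the agents collide in finite time.

### A. Leader Independence and Entrainment

Proposition 1 confines the shape to a compact set. We now show that the motion inside this set is eventually determined by the leader alone. Write $m_\infty=\lim m$, which is $0$ in Modes I and III and $1$ in Mode II.

**Proposition 2.** *Let Assumption 1 hold. Use Mode I or Mode III with any $\|d\|$, or Mode II with $\|d\|^2\le\mu_1/6$.*

*(a) There is $\lambda>0$, depending only on $\mu_1$ and $\|d\|$, such that any two solutions with the same mode and inputs satisfy $|z(s)-\tilde z(s)|=O(e^{-\lambda s})$.*

*(b) If $d$ is $L$-periodic in $s$, the closed loop has an $L$-periodic solution $(\bar z,m_\infty)$, and every shape trajectory of the mode satisfies $|z(s)-\bar z(s)|=O(e^{-\lambda s})$. This solution is locally exponentially stable, with $m$ counted as a state in Mode I.*

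*In particular, if $v_1,u_1$ are $T$-periodic and $\hat u_1=0$, all these shape trajectories converge to one $T$-periodic orbit.*

*Proof.* **Step 1: the limit system.** Use the coordinates $x=(\beta,y)$, so that $r=\sigma^{-1}(\beta-y)$. On the invariant set $\gamma=0$, $m=m_\infty$, the closed loop is

$$\beta'=-\mu_1w-d-\sigma_r\sin\beta,\qquad y'=-\mu_1w-d .\tag{7}$$

Denote its flow by $\phi(s,s_0,x)$. In Modes I and III let $c=V_*+1$. In Mode II let $c=0.9$, which exceeds $V_*$ because $\chi(1/6)=343/432$. Set

$$S=\{x:\ |\beta|<\pi/2,\ B(\beta,m_\infty)+\Psi(y)\le c\}.$$

As $|\beta|\to\pi/2$, the function $B(\beta,m_\infty)$ tends to $\infty$, or in Mode II to $1>c$. So $S$ is compact and $\min_S\cos\beta>0$. For $|\beta|<\pi/2$,

$$F_\beta=(1+m)\frac{\cos\beta\,(m+\cos\beta)+2\sin^2\beta}{(m+\cos\beta)^3}>0 .$$

Since $\Psi$ is also convex, $S$ is convex. By (6), it is forward invariant for (7).

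**Step 2: an invariant cone.** Linearize (7) along a solution in $S$. Put $p=-\delta y$, $q=\delta\beta$ and $a=\delta r=(p+q)/\sigma_r$. With

$$b=-\frac{\sigma_{rr}}{\sigma_r}\sin\beta=\frac{\sin\beta}{r(1+r)},$$

the variational equation is

$$\begin{pmatrix}p\\q\end{pmatrix}'=A\begin{pmatrix}p\\q\end{pmatrix},\qquad A=\begin{pmatrix}-\mu_1\psi_y&\mu_1F_\beta\\ \mu_1\psi_y+b&\ b-\mu_1F_\beta-\sigma_r\cos\beta\end{pmatrix}.$$

We have $A_{12}>0$. Since $e^{1-\pi/2}>1/2$,

$$r\psi_y=r+e^{\beta+1-r}>r+\tfrac12e^{-r}>\tfrac12 .$$

Hence $rA_{21}>\mu_1/2-1/(1+r)>0$. Both off-diagonal entries are positive, so the quadrant $p,q\ge0$ is forward invariant.

**Step 3: decay in the cone.** For a nonzero variation in this quadrant, $\theta=q/(p+q)\in[0,1]$ satisfies

$$\theta'=A_{21}(1-\theta)^2+(A_{22}-A_{11})\theta(1-\theta)-A_{12}\theta^2\ge c_1-c_2\theta .$$

Here $c_1=\min_SA_{21}>0$, and $c_2>0$ depends only on $\max_S\|A\|$. After one unit of $s$, it follows that $\theta\ge\theta_0:=c_1(1-e^{-c_2})/c_2$.

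Linearizing $r'=-\sin\beta$ gives

$$a'=-q\cos\beta=-(\theta\sigma_r\cos\beta)\,a .$$

So $a$ never increases, and after one unit of $s$ it decays at rate at least $\lambda_0=\theta_0\min_S\cos\beta$. In the quadrant, $|p|+|q|=\sigma_ra$ is comparable to $a$, uniformly on $S$. The quadrant contains a basis of $\mathbb R^2$, so by linearity

$$\|\partial_x\phi(s,s_0,x)\|\le C_0e^{-\lambda_0(s-s_0)}\qquad(x\in S,\ s\ge s_0).\tag{8}$$

As $S$ is convex, the right side of (8) is also a Lipschitz constant for $\phi(s,s_0,\cdot)$ on $S$.

**Step 4: the full system.** Along any solution, $|\zeta|$ decays at rate at least $1$. If $m(0)<1$, then $m/(1-m)$ decays at rate $1/2$. Proposition 1 and (5) show that $m+\cos\beta$ is bounded away from zero and that $\limsup V\le V_*<c$. Hence $B(\beta,m)-B(\beta,m_\infty)\to0$, and there is $s_0$ such that $x(s)\in S$ and $|m-m_\infty|\le1/2$ for all $s\ge s_0$.

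From then on, $x$ solves (7) with an additive error $\Delta$ satisfying $|\Delta|\le C_1(|\zeta|+|m-m_\infty|)$. Indeed, on $S$ the speed $\nu$ is bounded and $F$ is Lipschitz in $m$. Differentiating $\tau\mapsto\phi(s,\tau,x(\tau))$ gives Alekseev's formula

$$x(s)-\phi(s,s_0,x(s_0))=\int_{s_0}^s\partial_x\phi(s,\tau,x(\tau))\,\Delta(\tau)\,d\tau .$$

Fix $0<\lambda<\min\{\lambda_0,1/2\}$. By (8), every solution $\bar x$ of (7) in $S$ satisfies

$$|x(s)-\bar x(s)|\le C_2e^{-\lambda(s-s_0)}\big(|x-\bar x|+|\zeta|+|m-m_\infty|\big)\big|_{s_0}.\tag{9}$$

Comparing two solutions with the same $\bar x$ proves (a), since $(\beta,y)\mapsto(r,\beta)$ is bi-Lipschitz on $S$.

**Step 5: periodic inputs.** If $d$ is $L$-periodic, then $\phi(L,0,\cdot)$ maps $S$ into itself, and by (8) one of its iterates is a contraction. It therefore has a unique fixed point. This gives an $L$-periodic solution $\bar x$, which attracts every solution by (9).

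Along $\bar x$ we have $V\le V_*$, by (3) and periodicity. Fix $c'\in(V_*,c)$. A closed-loop solution that starts close enough to it has $V\le c'$ and small $|m-m_\infty|$ at all later times. By (5), its $x$ component then stays in $S$, so (9) holds from the initial time. This is local exponential stability.

Finally, $T$-periodic inputs give $s(t+T)=s(t)+L$ with $L=\ell^{-1}\int_0^Tv_1$, and make $d$ an $L$-periodic function of $s$. ∎

Taking $d=0$ in (b) shows that $z^*$ is locally exponentially stable when the steering is known.

### B. A Limit on Memoryless Feedback

Mode II restricts the steering amplitude, and Mode III restricts the initial position. The next result shows that no memoryless $C^1$ speed law with constant bearing steering avoids both restrictions.

Let $v_1$ be constant, and take any steering law that leaves $\gamma=0$ invariant. Suppose that on $\gamma=0$ the speed $\nu$ is a function of $(r,\beta)$ alone. With $G=(\nu-\cos\beta)/R$, the motion there is

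$$r'=-\sin\beta,\qquad \beta'=G(r,\beta)-\kappa_1 .\tag{10}$$

We use the Berger–Wang theorem [16]. Let $\Sigma$ be a finite set of square matrices of equal size, $\Sigma^n$ the set of its products of length $n$, and $\varrho$ the spectral radius. Then

$$\limsup_{n\to\infty}\max_{M\in\Sigma^n}\|M\|^{1/n}=\limsup_{n\to\infty}\max_{M\in\Sigma^n}\varrho(M)^{1/n}.\tag{11}$$

**Proposition 3.** *Let $G$ be $C^1$ on an open set $\mathcal O$ containing $(0,\infty)\times[-\pi/2,\pi/2]$. Then at least one of the following holds.*

*(a) For some constant steering, a solution of (10) reaches $r=0$ in finite time.*

*(b) For some $C^1$ periodic steering, (10) has a solution of the same period with a Floquet multiplier of modulus greater than one. This solution is unstable.*

*Proof.* If $G(\cdot,\pi/2)$ is constant, take $\kappa_1$ equal to that constant. Then $\beta\equiv\pi/2$, $r=r(0)-s$ is a solution, and (a) holds.

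Otherwise, choose $0<r_-<r_+$ such that $G_r(\cdot,\pi/2)$ has no zero on $[r_-,r_+]$. Choose $\delta\in(0,\pi/2)$ such that $\mathcal O$ contains

$$\mathcal R=[r_-/2,\,2r_+]\times[-\pi/2-\delta,\ \pi/2+\delta].$$

We will prescribe $\beta(s)$ and recover $\kappa_1$ at the end. A profile $\beta(s)$ and an initial value determine $r$ through $r'=-\sin\beta$. They also determine the linear system

$$\xi'=J\xi,\qquad J=\begin{pmatrix}0&-\cos\beta\\ G_r&G_\beta\end{pmatrix},\tag{12}$$

where $J$ is the Jacobian of (10). It is continuous and bounded on $\mathcal R$, and does not involve $\kappa_1$.

**Step 1: three elementary profiles.** A *descent* holds $\beta=\pi/2$ while $r$ goes from $r_+$ to $r_-$. An *ascent* holds $\beta=-\pi/2$ while $r$ returns. Both leave $\xi_1$ unchanged. The transition matrix $N$ of the descent has

$$N_{21}=\int_0^{r_+-r_-}\exp\Big(\int_\tau^{r_+-r_-}G_\beta\Big)\,G_r\,d\tau\ne0,$$

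with the derivatives of $G$ evaluated along the descent. So $\xi\mapsto(\xi_2,(N\xi)_2)$ is invertible, and for some $c_0>0$,

$$\max\{|\xi_2|,|(N\xi)_2|\}\ge c_0|\xi|\qquad\text{for all }\xi.\tag{13}$$

A *pulse* of sign $\pm$ holds $\beta=\pi/2\pm\delta$ for a length $\varepsilon<r_-/4$, and then $\beta=-(\pi/2\pm\delta)$ for the same length. It restores $r$, and $\cos\beta=\mp\sin\delta$ throughout. It therefore changes $\xi_1$ by

$$\pm2\varepsilon\sin\delta\;\xi_2+O(\varepsilon^2)|\xi|,\tag{14}$$

where $\xi$ is the value at the start of the pulse.

**Step 2: growth.** Consider the four cycles made of a descent, an ascent, and one pulse of either sign placed just before or just after the descent. Each starts and ends at $r_+$. Let $\Sigma$ be the set of their transition matrices.

By (13) and (14), we can fix $\varepsilon$ so small that for every $\xi$ some $M\in\Sigma$ satisfies

$$|(M\xi)_1|\ge|\xi_1|+\eta|\xi|\ge(1+\eta)|\xi_1|,\qquad \eta=c_0\varepsilon\sin\delta .$$

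To find $M$, place the pulse where the maximum in (13) is attained, and choose its sign to increase $|\xi_1|$. Iterating from $\xi=(1,0)$ gives products of length $n$ with norm at least $(1+\eta)^n$. By (11), some finite product $M_*$ has $\varrho(M_*)>1$.

Repeat the corresponding sequence of cycles. This gives a periodic, piecewise constant $\beta$ and a periodic $r$, for which (12) has monodromy matrix $M_*$.

**Step 3: smoothing.** Convolve $\beta$ with a nonnegative mollifier of width $1/n$. The integral of the sine of the new profile over one period is $O(1/n)$. Make it zero by changing, by $O(1/n)$, the length of one interval on which the profile equals $\pi/2$. Call the resulting smooth periodic profile $\beta_n$.

The associated $r_n$ with $r_n(0)=r_+$ is periodic. As $n\to\infty$, the periods converge, $\beta_n\to\beta$ in $L^1$ on bounded intervals, and $r_n\to r$ uniformly on them. For large $n$, the curve $(r_n,\beta_n)$ thus lies in $\mathcal R$. By Gronwall's inequality its monodromy matrix tends to $M_*$, so it has spectral radius greater than one for some $n$.

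For that $n$, set $\kappa_1=G(r_n,\beta_n)-\beta_n'$. This input is $C^1$ and periodic, $(r_n,\beta_n)$ solves (10), and (12) is its variational equation. Hence (b) holds. ∎

**Remark 2. Role of the memory.** Mode III is smooth on the open half-plane $|\beta|<\pi/2$ and avoids both (a) and (b). Proposition 3 shows that this cannot be done on any wider sector $|\beta|<\beta_0$. Mode II is safe, so it falls under (b). Some amplitude restriction is therefore necessary for it, although we do not claim that the constant $1/6$ is optimal. Mode I avoids the obstruction by starting with a wide sector and narrowing it to the half-plane.

## IV. Results for Two Leader Motions

The following are consequences of the propositions, with $\hat u_1=0$. No simulations or experiments are reported.

### A. Circular Motion

If the leader's path has constant curvature, $d$ is constant even when $v_1$ varies. The unique equilibrium of (7) is given by

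$$\beta=0,\qquad \psi(-\sigma(r))=-d/\mu_1 .$$

It exists for every $d$, since $\psi$ and $\sigma$ are increasing and onto $\mathbb R$. In Mode I the follower therefore becomes exactly abreast in the limit, from every shape in $\mathcal D$ and for every curvature. Only a distance error remains, of order $d/\mu_1$ when this ratio is small. By comparison, the law simulated in [1] has no abreast equilibrium for constant unknown steering $u_1\ge\mu_\rho v_1$.

### B. Sinusoidal Steering

The numerical example of [1] has $v_1=\rho_0=0.5$ and $u_1=0.5+\sin\pi t$. With $\rho_s=0$, this gives $s=t$, $\|d\|=1.5$ and $z(0)=(2,3\pi/4,0)\in\mathcal D$. This initial shape has $V_1\approx2.21$, outside the region $V_1<2$ certified in [1].

Proposition 2 guarantees convergence to an orbit of period $2$ in Mode I with $\mu_1=2$ and $\mu_2=1$. The same gains work if the steering is multiplied by any constant. For the original amplitude, the memoryless Mode II is covered once $\mu_1\ge13.5$.

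## V. Conclusion

For a leader satisfying Assumption 1, one explicit law gives safety, ISS and entrainment at every steering amplitude. It does so on the full shape dynamics, from almost every safe initial shape. Within constant bearing steering and $C^1$ speed feedback, its single state of memory cannot be removed without losing one of these properties.

The controls are bounded along each solution, but they can be large near the barriers, and the follower may reverse. Input limits are therefore not covered. Neither is the $N$-agent chain simulated in [1], because a reversing follower violates Assumption 1 for the next agent. We leave both extensions open.
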